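# The Reach of Autonomous Vehicles in a String-Unstable Platoon

Claude

*Autonomous unpublished manuscript*

### A Sharp Small-Disturbance Threshold for Optimal Control with Headway Constraints

**Abstract.** We ask how many human drivers a fixed number $M$ of autonomous vehicles can shield from a disturbance. The setting is the optimal control problem of Alanqary et al.: human drivers obey the Bando–follow-the-leader model, each autonomous vehicle keeps its headway in an interval of length $\Delta$, and the cost is the total squared acceleration. The platoon starts at a string-unstable equilibrium at which the optimal velocity function has nonzero second derivative. The leader deviates from uniform motion by $Y(\delta t)$, where $Y'$ is smooth and compactly supported. We let the horizon, including the preview time, tend to infinity and then let $\delta\to0$.

For $\lfloor s/\delta^2\rfloor$ human drivers we prove a zero–infinity law. If $s<s_*$, the optimal cost is $O(\delta)$ when the autonomous vehicles drive directly behind the leader. If $s>s_*$, it tends to infinity for every placement. The constant $s_*$ is the longest time for which an exponential of $Y$, altered within the total allowance $M\Delta$, can be continued backward as a positive solution of the heat equation. It is finite exactly when $M\Delta<\sup Y-\inf Y$. The linearized model has no such threshold.

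## 1 Introduction

A line of human drivers can turn a slight change of speed into a stop-and-go wave [20], and experiments show that one autonomous vehicle (AV) can damp such waves [19]. Alanqary, Bayen, Gong, Gollakota, Keimer and Pandian [1] proposed a benchmark for this form of control. Their AVs know the leader's entire trajectory and may choose any acceleration that respects a minimum and a maximum headway. The objective counts the accelerations of the AVs and of all human-driven vehicles (HVs).

For twenty vehicles, the computations in [1] give a cost reduction of about 70% with one AV. They also show that the benefit fades along the platoon. The problem is nonconvex and is solved locally, so these computations do not say how long a platoon the best control could handle.

We answer this question for small, slow disturbances of a string-unstable equilibrium. The leader's position is $\bar vt+Y(\delta t)$. Its speed changes by $O(\delta)$ for a time of order $1/\delta$, so the distance it gains or loses is comparable to the width $\Delta$ of the headway corridor. The car-following law determines a constant $\nu>0$, which measures the instability, and a constant $\theta$, which measures the nonlinearity and is assumed nonzero. With $g_s$ the heat kernel of variance $2\nu s$, put

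$$
W(s)=\inf_{f>0}\ \operatorname{osc}\Big(Y-\theta^{-1}\log(g_s*f)\Big),\qquad s_*=\sup\{s:\ W(s)<M\Delta\},
$$

where $\operatorname{osc}=\sup-\inf$. For fixed $M$ and an arbitrarily long horizon, Theorems 4.3 and 5.3 give the following law. **Under any fixed cost budget, the largest number of HVs that $M$ AVs can handle is $(s_*+o(1))\,\delta^{-2}$.** Below this size the optimal cost tends to zero, and above it the cost tends to infinity.

The threshold is attained by placing all AVs at the front. The obstruction is the positivity of $f$, which disappears under linearization (Remark 6.3).

### 1.1 Traffic modeling

The Bando–follow-the-leader (Bando-FtL) model adds a relative velocity term to the optimal velocity model [4]. Gong and Keimer [9] proved that it is well-posed. Cao, Gong and Keimer [6] obtained headway bounds that are uniform in time, under bounds on the leader's speed.

It is well known that formal long-wave expansions of such models lead to the Burgers equation [14, 17], which the Cole–Hopf transformation linearizes [7, 12]. This suggests the formula for $W$, but it proves neither half of the result. For string-unstable drivers the equation is ill-posed in the direction of propagation, and errors can grow exponentially along the platoon. Moreover, a control need not be a long wave, and might exploit the nonlinearity through fast or large oscillations.

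We therefore prove an approximate conservation law for all trajectories of bounded cost, with an error controlled by the cost itself. Conversely, we construct exact platoon trajectories near smooth positive solutions of the heat equation.

### 1.2 Limits of traffic control through autonomous vehicles

The closest earlier question is that of Wu, Bayen and Mehta [21]. They count the HVs that one AV can stabilize under headway constraints, using linearized dynamics and a family of linear controllers. Cui et al. [8] and, recently, Bahavarnia and Taha [3] study the share of AVs needed for linear stability on a ring. Molnár et al. [16] note that their controller cannot achieve string stability as the number of string-unstable HVs tends to infinity. Nishi [18] gives conditions against secondary jams for a prescribed jam-absorbing maneuver. Ji et al. [13] compute optimal smoothings of individual measured trajectories under a maximum gap.

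These works treat linearized dynamics, particular controllers, or single trajectories. Our lower bound concerns the nonlinear model, every admissible control and every placement, and its threshold is matched by a construction. We know of no earlier determination of this threshold.

### 1.3 Outline

Section 2 states the problem. Section 3 proves the estimates for the car-following model. Section 4 studies $W$ and proves the lower bound, and Section 5 constructs the controls. Section 6 draws consequences.

## 2 Problem Setup

The leader has index $0$. Its followers are divided into a set $I_{\rm h}$ of $N$ HVs and a set $I_{\rm a}$ of at most $M$ AVs, where $M\ge1$ is fixed. We call this division a *placement*. Vehicle $i$ has position $x_i$ and headway $h_i=x_{i-1}-x_i-l$, where $l$ is the vehicle length.

**Assumption 2.1 (String-unstable equilibrium).** Let $\alpha,\beta>0$, and let $V\in C^\infty([0,\infty))$ be nonnegative, bounded and nondecreasing. The equilibrium headway $\bar h>0$ satisfies

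$$
V'(\bar h)>\frac\alpha2+\frac\beta{\bar h^2},\qquad V''(\bar h)\ne0 .
$$

The first condition is the usual criterion for linear string instability; see (5.3). We set

$$
\bar v=V(\bar h),\quad b=\frac{\beta}{\bar h^2},\quad \tau=\frac1{V'(\bar h)},\quad
\nu=\frac\tau\alpha(1-b\tau)-\frac{\tau^2}2,\quad \gamma=-\frac{\tau^3}{2}V''(\bar h),\quad \theta=\frac\gamma\nu .
\tag{2.1}
$$

Then $\nu>0$ and $\theta\neq0$.

**Assumption 2.2 (Slowly varying leader).** The leader's position is $x_0(t)=\bar vt+Y(\delta t)$. The profile $Y\in C^\infty(\mathbb R)$ is nonconstant, vanishes near $-\infty$, and has compactly supported derivative. We write $A=\operatorname{osc}Y$.

Both assumptions hold throughout. We take $\delta\in(0,1]$ so small that $x_0'>0$. The horizon is $[-T,T]$, with $T$ so large that $Y(\delta t)=0$ for $t\le -T/2$.

**Definition 2.3 (Dynamics and optimal control problem).** Fix $0<d_{\rm safe}<d_{\max}$ and $d_\circ\in[d_{\rm safe},d_{\max}]$, and put $\Delta=d_{\max}-d_{\rm safe}$. At time $-T$ all speeds equal $\bar v$, the HV headways equal $\bar h$, and the AV headways equal $d_\circ$. The dynamics are

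$$
x_i''=\alpha\big(V(h_i)-x_i'\big)+\beta\frac{h_i'}{h_i^2}\quad(i\in I_{\rm h}),\qquad x_i''=u_i\quad (i\in I_{\rm a}).
$$

Controls $u_i\in L^\infty(-T,T)$ are *admissible* if $x_i'\ge0$ and $d_{\rm safe}\le h_i\le d_{\max}$ for all $i\in I_{\rm a}$. We denote by $J_T^*(\delta,N,I_{\rm a})$ the infimum over admissible controls of

$$
J=\sum_{i\ge1}e_i,\qquad e_i=\int|x_i''|^2\,dt .
$$

This is the problem solved numerically in [1, Section 6], with time shifted. We use the following well-posedness result ([9]; see also [1, Theorem 3.1]). Behind a predecessor of class $W^{2,\infty}$ with nonnegative speed, an HV has a unique trajectory on the whole horizon. It has positive headway, nonnegative speed and bounded acceleration.

**Remark 2.4 (Scope of the assumptions).** For the hyperbolic tangent function $V$ of [1], the condition $V''(\bar h)\ne0$ excludes only $\bar h=d_{\rm s}$. With $\alpha=0.1$ and $\beta=525$ as in [1], Assumption 2.1 holds, for example, for $v_{\max}=30$, $d_{\rm s}=10$ and $\bar h=10.5$. Our controls will have size $O(\delta^2)$, so both main theorems remain true under box constraints $a_{\min}\le u_i\le a_{\max}$ with $a_{\min}<0<a_{\max}$.

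We work with the displacements $y_i(t)=x_i(t)-x_i(-T)-\bar v(t+T)$ and their differences $r_i=y_{i-1}-y_i$. Thus $y_0(t)=Y(\delta t)$. With $U(r)=V(\bar h+r)-\bar v$, the HV equation and the corridor become

$$
y_i''+\alpha y_i'=\alpha U(r_i)+\frac{\beta r_i'}{(\bar h+r_i)^2}\qquad(i\in I_{\rm h}),
\tag{2.2}
$$

$$
r_-\le r_i\le r_+\qquad(i\in I_{\rm a}),
\tag{2.3}
$$

where $r_-=d_{\rm safe}-d_\circ\le0\le r_+=d_{\max}-d_\circ$. On bounded sets,

$$
\tau U(r)=r-\gamma\tau^{-2}r^2+O(|r|^3).
\tag{2.4}
$$

Constants $C,c>0$ may depend on the model, the corridor, $Y$, $M$, and the parameters $K,s,s'$ introduced below. Unless stated otherwise, they do not depend on $\delta$, $N$, $T$, the placement or the vehicle.

## 3 Estimates for the Traffic Model

We first show that bounded cost keeps every vehicle in a fixed compact set of speeds and headways, however long the platoon is. The proof combines a convex entropy estimate, as for scalar conservation laws, with the integrated form of the model used in [6, 9].

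**Lemma 3.1 (Uniform bounds from the cost).** For every $K$ there is $R$ such that every admissible trajectory with $J\le K$ satisfies $|y_i'|\le R$ for all $i$ and $1/R\le h_i\le R$ for all $i\in I_{\rm h}$.

*Proof.* Choose $p_0>0$ and $0<h_-<\bar h<h_+$ with $V(h_\pm)=\bar v\pm2p_0$. Let $\eta$ be the even convex function with $\eta(0)=0$ and $\eta''(p)=p^2\mathbf 1_{|p|\le p_0}$. Then $\eta(p)$ is comparable to $\min\{p^4,|p|\}$, and $\eta'$ equals its maximum on $[p_0,\infty)$. Put $\mathcal H_i=\int_{-T}^T\eta(y_i')\,dt$.

Let $i$ be an HV. Write $p=y_i'$, $q=y_{i-1}'$, $h=h_i$ and $U=U(r_i)$, so that $h'=q-p$ and $p'=\alpha(U-p)+\beta h'/h^2$. We claim that

$$
X:=\eta(p)-\eta(q)+\eta'(U)h'\le C\,p'^2 .
\tag{3.1}
$$

By convexity, $X\le(\eta'(U)-\eta'(p))h'=\mu\,(U-p)h'$ for some $\mu\in[0,p_0^2]$. Also

$$
\alpha(U-p)h'=p'h'-\beta h'^2/h^2\le h^2p'^2/(4\beta).
$$

This proves (3.1) when $h\le h_+$. If $h>h_+$, then $U\ge2p_0$ and $\eta'(U)=\max\eta'$. Hence $X\le0$ unless $h'>0$ and $p<p_0$. In that case $p'\ge\alpha p_0$, while $p\ge-\bar v$ gives

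$$
X=\int_p^q\big(\max\eta'-\eta'(z)\big)\,dz\le2(p_0+\bar v)\max\eta'.
$$

So (3.1) holds in all cases. Since $\int\eta'(U)h'\,dt=\int_{\bar h}^{h(T)}\eta'(V(z)-\bar v)\,dz\ge0$, we obtain

$$
\mathcal H_i\le\mathcal H_{i-1}+Ce_i .
$$

Let $i$ be an AV and $r=r_i$. Then $|r|\le\Delta$ and $r'(-T)=0$. Integration by parts and the bound $|r'(T)|^3\le3\int r'^2|r''|$ give $\int r'^4\le6\Delta\int r'^2|r''|$. Hence $\int r'^4\le36\Delta^2\int r''^2$, and

$$
\mathcal H_i\le C(\mathcal H_{i-1}+e_{i-1}+e_i).
$$

This case occurs at most $M$ times, and $\mathcal H_0+e_0\le C$. Therefore $\mathcal H_i\le C$ for all $i$. The speed bound follows from $\big|\int_0^{y_i'(t)}\sqrt\eta\,\big|\le(\mathcal H_ie_i)^{1/2}$.

Finally, for an HV the quantity $\Xi=h-p/\alpha-\beta/(\alpha h)$ satisfies $\Xi'=q-U$. While $h>h_+$ we have $\Xi'\le q-2p_0\le C\eta(q)$. During any excursion above $h_+$, the quantity $\Xi$ thus gains at most $C\mathcal H_{i-1}$, which bounds $h$. While $h<h_-$ we have $\Xi'\ge q+2p_0\ge-C\eta(q)$, which bounds $1/h$ in the same way. ∎

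**Corollary 3.2 (Passage to the whole time axis).** Fix $\delta$, $N$ and a placement. If $\liminf_{T\to\infty}J_T^*<K$, then (2.2)–(2.3) has a bounded solution on $\mathbb R$ with $y_0=Y(\delta\,\cdot)$ and $\sum_{i\ge1}e_i\le K$ that satisfies the bounds of Lemma 3.1.

*Proof.* Take trajectories of cost at most $K$ along a sequence $T\to\infty$. The functions $y_i=y_0-\sum_{j\le i}r_j$ and $y_i'$ are bounded uniformly in $T$, and $y_i''$ is bounded in $L^2$. A subsequence converges in $C^1_{\rm loc}$ and weakly in $H^2_{\rm loc}$. The equations and inequalities pass to the limit. ∎

We call such a solution a *$K$-trajectory*. For a $K$-trajectory we put

$$
\varphi_i=e^{\theta y_i},\qquad \bar e_i=e_{i-1}+e_i,\qquad \langle\psi,\varphi\rangle=\int_{\mathbb R}\psi\varphi\,dt .
$$

**Definition 3.3 (Weights and their evolution).** Fix $c_0$ with $|\operatorname{sech}^{(j)}|\le c_0\operatorname{sech}$ for $1\le j\le6$. For $0<\lambda\le1$, a *$\lambda$-weight* is a smooth, positive, integrable function $\psi$ with $|\psi^{(j)}|\le c_0\lambda^j\psi$ for $1\le j\le6$. We set

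$$
g_\sigma(t)=(4\pi\nu\sigma)^{-1/2}e^{-t^2/(4\nu\sigma)},\qquad (S_\sigma\psi)(t)=(g_\sigma*\psi)(t-\tau\sigma).
$$

The semigroup $S_\sigma$ has generator $-\tau\partial_t+\nu\partial_t^2$ and maps $\lambda$-weights to $\lambda$-weights. The next theorem is the main estimate. It does not require the trajectory to be small or slowly varying.

**Theorem 3.4 (Approximate conservation law).** Consider a $K$-trajectory, an HV $i$ and a $\lambda$-weight $\psi$. Suppose that the probability density

$$
\rho=\frac{\varphi_i\,S_1\psi}{\langle S_1\psi,\varphi_i\rangle}
$$

gives mass at most $q$ to every interval of length $L$. Then

$$
\left|\log\frac{\langle\psi,\varphi_{i-1}\rangle}{\langle S_1\psi,\varphi_i\rangle}\right|
\le C\Big(q^{3/4}\bar e_i+(q\bar e_i/L)^{3/4}+\lambda^3\Big),
\tag{3.2}
$$

with $C$ independent of $\psi,\lambda,q,L$. In particular, taking $q=1$ and $L\to\infty$, the left side is always at most $C(\bar e_i+\lambda^3)$.

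*Proof.* Write $y=y_i$, $r=r_i$, $\varphi=\varphi_i$, $\tilde\psi=S_1\psi$ and $w=\log\rho$. Let $\mathbb E$ and $\|\cdot\|_p$ refer to the probability measure $\rho\,dt$, and define $\epsilon>0$ by

$$
\epsilon^4=\mathbb E[y''^2+r''^2]+\lambda^4 .
$$

The functions $\rho,w',y',r,r'$ are bounded. We repeatedly use the identity $\mathbb E[F']=-\mathbb E[Fw']$, valid for bounded $F$ with $F'\in L^1(\rho\,dt)$.

*Step 1: fourth moments.* We have $w'=\theta y'+O(\lambda)$ and $w''=\theta y''+O(\lambda^2)$. The identity $\mathbb E[w'^4]=-3\mathbb E[w'^2w'']$ gives $\|w'\|_4\le C\epsilon$. Since $\theta\ne0$, also $\|y'\|_4\le C\epsilon$.

Taking $F=rr'^3$ gives $\|r'\|_4^4\le C\epsilon^2\|r'\|_4^2+C\epsilon\|r'\|_4^3$, so $\|r'\|_4\le C\epsilon$. On the range allowed by Lemma 3.1 we have $|r|\le C\min\{1,|U(r)|\}$. By (2.2) this implies $r^4\le C(y'^4+r'^4+y''^2)$. Altogether,

$$
\|w'\|_4+\|y'\|_4+\|r'\|_4+\|r\|_4\le C\epsilon .
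\tag{3.3}
$$

*Step 2: the headway to second order.* Put $z=r-\tau y'$. By (2.2) and (2.4),

$$
z=\gamma\tau^{-2}r^2+\frac\tau\alpha(y''-br')+O\big(|r|^3+|r||r'|\big).
\tag{3.4}
$$

Thus $\|z\|_2\le C(\epsilon^2+\|r'\|_2)$. Since $r'=z'+\tau y''$, integration by parts gives

$$
\|r'\|_2^2=-\mathbb E[(r''+r'w')z]+\tau\mathbb E[r'y'']\le C\epsilon^2\big(\epsilon^2+\|r'\|_2\big).
$$

Hence $\|r'\|_2+\|z\|_2\le C\epsilon^2$. It follows that

$$
\mathbb E[r^2]=\tau^2\mathbb E[y'^2]+O(\epsilon^3),\qquad
\mathbb E[r']=\tau\mathbb E[y'']-\mathbb E[zw']=\tau\mathbb E[y'']+O(\epsilon^3).
$$

Taking expectations in (3.4) and using (2.1), we find

$$
\mathbb E[r]=\tau\mathbb E[y']+\gamma\mathbb E[y'^2]+\Big(\nu+\frac{\tau^2}2\Big)\mathbb E[y'']+O(\epsilon^3).
\tag{3.5}
$$

*Step 3: cancellation.* Since $|\partial_\sigma\log S_\sigma\psi|\le C$, the functions $S_\sigma\psi$ with $0\le\sigma\le1$ are pointwise comparable. Taylor's formula in $\sigma$ gives

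$$
\psi=\tilde\psi+\tau\tilde\psi'+\Big(\frac{\tau^2}2-\nu\Big)\tilde\psi''+O(\lambda^3\tilde\psi).
$$

The quotient in (3.2) is $\mathcal I=\mathbb E[e^{\theta r}\psi/\tilde\psi]$, and it lies in $[1/C,C]$. By (3.3),

$$
\mathcal I-1=\mathbb E\Big[\theta r+\frac{\theta^2r^2}2+\tau(1+\theta r)\frac{\tilde\psi'}{\tilde\psi}+\Big(\frac{\tau^2}2-\nu\Big)\frac{\tilde\psi''}{\tilde\psi}\Big]+O(\epsilon^3).
$$

Use (3.5) in the first term. In the other terms replace $r$ by $\tau y'$, at a cost of $O(\epsilon^3)$. Because $\theta\gamma=\nu\theta^2$ and $\varphi''/\varphi=\theta y''+\theta^2y'^2$, the result is

$$
\mathcal I-1=\tau\,\mathbb E\Big[\frac{\rho'}\rho\Big]+\frac{\tau^2}2\,\mathbb E\Big[\frac{\rho''}\rho\Big]+\nu\,\mathbb E\Big[\frac{\varphi''}\varphi-\frac{\tilde\psi''}{\tilde\psi}\Big]+O(\epsilon^3).
$$

All three expectations vanish, since $\int\rho'=\int\rho''=0$ and $\int\tilde\psi\varphi''=\int\tilde\psi''\varphi$. So $|\log\mathcal I|\le C\epsilon^3$.

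*Step 4: comparison with the cost.* For $t$ in an interval $I$ of length $L$, Hölder's inequality and (3.3) give

$$
\rho(t)\le\frac1L\int_I\rho+\int_I|w'|\rho\le\frac qL+Cq^{3/4}\epsilon .
$$

Therefore $\epsilon^4\le C\bar e_i(q/L+q^{3/4}\epsilon)+\lambda^4$. One of the three terms on the right is at least $\epsilon^4/3$. In each case $\epsilon^3$ is bounded by the right side of (3.2). ∎

## 4 Analysis of the Optimal Control Problem

### 4.1 The threshold

**Definition 4.1 (Required corridor width).** Let $\mathcal F$ be the set of measurable functions on $\mathbb R$ that lie between two positive constants. For $s,d>0$ put

$$
W(s)=\inf_{f\in\mathcal F}\operatorname{osc}\Big(Y-\theta^{-1}\log(g_s*f)\Big),\qquad s_*(d)=\sup\{s>0:\ W(s)<d\}.
$$

Write $F=e^{\theta Y}$. The oscillation above is at most $d$ exactly when a positive multiple of $f$ satisfies the linear inequalities

$$
e^{-a}F\le g_s*f\le e^{a}F,\qquad a=|\theta|d/2 .
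\tag{4.1}
$$

**Lemma 4.2 (Properties of $W$).** Let $L_Y=\|Y'\|_\infty$, and let $\ell$ be the distance between a maximum point and a minimum point of $Y$.

(a) $W$ is nondecreasing. If $s_1<s_2$ and $W(s_2)>0$, then $W(s_1)<W(s_2)$.

(b) For all $s>0$,

$$
A-\ell\sqrt{\frac{2A}{|\gamma|s}}\ \le\ W(s)\ \le\ \min\Big\{A,\ |\gamma|L_Y^2s+4L_Y\sqrt{\nu s/\pi}\Big\}.
$$

(c) $s_*(d)>0$, and $s_*(d)<\infty$ if and only if $d<A$. Moreover $W(s)<d$ for $s<s_*(d)$, and $W(s)>d$ for $s>s_*(d)$.

(d) The infimum defining $W$ may be restricted to smooth $f\in\mathcal F$ with compactly supported derivative.

*Proof.* (a) Monotonicity follows from the semigroup property. For strictness, put $a_0=|\theta|W(s_2)/2>0$. For each $a\in(a_0,a_0+1)$ choose $f$ satisfying (4.1) at $s=s_2$, and let $f_1=g_{s_2-s_1}*f$.

There is $p\in(0,1)$ such that $g_{s_2}$ is a constant multiple of $g_{s_2-s_1}^{\,p}\,g_{2s_2}^{\,1-p}$. By Hölder's inequality,

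$$
g_{s_2}*f\le Cf_1^{\,p}\,(g_{2s_2}*f)^{1-p}.
$$

By (4.1), the left side is bounded below and $g_{2s_2}*f$ is bounded above. So $f_1\ge c_1>0$, with $c_1$ independent of $a$.

The function $F-g_{s_1}*F$ is continuous and vanishes at infinity. It is therefore a uniform limit of Schwartz functions with compactly supported Fourier transform. Each of these is the convolution of $g_{s_1}$ with a Schwartz function. Hence there is a bounded real function $\xi$, possibly changing sign, with

$$
e^{-a_0/2}F\le g_{s_1}*\xi\le e^{a_0/2}F .
$$

Fix $\mu\in(0,1)$ with $\mu\|\xi\|_\infty<(1-\mu)c_1$. Then $(1-\mu)f_1+\mu\xi\in\mathcal F$, so

$$
|\theta|W(s_1)\le\log\frac{(1-\mu)e^{a}+\mu e^{a_0/2}}{(1-\mu)e^{-a}+\mu e^{-a_0/2}} .
$$

As $a\downarrow a_0$, the right side tends to a number smaller than $2a_0$.

(b) The choice $f=1$ gives $W\le A$. Next take $f=F$, and let $B$ be a centered Gaussian variable of variance $2\nu s$. Jensen's inequality and Gaussian concentration for Lipschitz functions [5, Theorem 5.5] give

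$$
0\le\log\mathbb E\,e^{\theta(Y(x+B)-\mathbb EY(x+B))}\le\theta^2L_Y^2\nu s .
$$

Also $|\mathbb EY(x+B)-Y(x)|\le2L_Y\sqrt{\nu s/\pi}$. These two estimates prove the upper bound.

The lower bound uses the one-dimensional form of the Li–Yau and Hamilton estimates [10, 15]. Let $u=\log(g_s*f)$ and $d=\operatorname{osc}(Y-u/\theta)$. We may assume $d\le A$, so that $\operatorname{osc}u\le2|\theta|A$. The function $u+x^2/(4\nu s)$ is the logarithm of a Laplace transform and is thus convex. Therefore

$$
u(x+z)\ge u(x)+u'(x)z-z^2/(4\nu s).
$$

Maximizing over $z$ gives $\nu s\,u'(x)^2\le2|\theta|A$. Hence $A\le d+\ell\|u'/\theta\|_\infty\le d+\ell\sqrt{2A/(|\gamma|s)}$.

(c) By (b), $W(0+)=0$, $W\le A$ and $W(\infty)=A$. The claims follow from (a).

(d) Let $f$ satisfy (4.1). Mollifying $f$ changes $g_s*f$ by a uniformly small amount, so we may assume that $f$ is smooth. Take $\chi\in C_c^\infty(\mathbb R;[0,1])$ equal to $1$ near $0$. Put $\chi_L=\chi(\cdot/L)$ and $f_L=\chi_Lf+(1-\chi_L)F$. As $L\to\infty$,

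$$
g_s*f_L=\chi_L\,(g_s*f)+(1-\chi_L)F+o(1)\quad\text{uniformly}.
$$

So $f_L$ satisfies (4.1) with $a+o(1)$ in place of $a$, and $f_L'$ has compact support. ∎

### 4.2 Divergence of the cost above the threshold

**Theorem 4.3 (Lower bound for all controls and placements).** Under Assumptions 2.1 and 2.2, let $s>s_*(M\Delta)$ and $N=\lfloor s/\delta^2\rfloor$. Then

$$
\lim_{\delta\to0}\ \min_{|I_{\rm a}|\le M}\ \liminf_{T\to\infty}J_T^*(\delta,N,I_{\rm a})=\infty .
$$

*Proof.* Suppose not. By Corollary 3.2 there are a number $K$ and, along a sequence $\delta\to0$, placements that admit $K$-trajectories. Let $n(i)$ be the number of HVs among vehicles $1,\dots,i$, and let $i_\infty$ be the last vehicle. We use the $\lambda$-weights of unit mass

$$
\kappa_{\lambda,t_0}(t)=\frac\lambda\pi\operatorname{sech}\big(\lambda(t-t_0)\big).
$$

*Step 1: conservation up to a constant factor.* For an AV $i$ and any weight $\psi$, the constraint (2.3) gives

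$$
\theta^{-1}\log\frac{\langle\psi,\varphi_{i-1}\rangle}{\langle\psi,\varphi_i\rangle}\in[r_-,r_+].
\tag{4.2}
$$

If $\lambda\le\delta^{2/3}$, then $\sum_{i\in I_{\rm h}}(\bar e_i+\lambda^3)\le C$. Apply (4.2) at each AV and the last assertion of Theorem 3.4 at each HV. For every such $\lambda$, every $\lambda$-weight $\psi$ and all $i\le i'$, this gives

$$
\frac1C\le\frac{\langle\psi,\varphi_i\rangle}{\langle S_{n(i')-n(i)}\psi,\varphi_{i'}\rangle}\le C .
\tag{4.3}
$$

*Step 2: no concentration away from the tail.* Fix $s'\in(s_*(M\Delta),s)$. Put $N'=\lceil s'/\delta^2\rceil$, and choose $j$ with $n(j)=N'$. For small $\delta$ and $i\le j$, the number $\sigma=N-n(i)$ lies in $[cN,N]$. Hence $g_\sigma\le Cg_N$.

Take $\lambda=\delta^{2/3}$, any $t_0$, and $t_1=t_0-\tau n(i)$. Using (4.3) twice, together with the positivity of $\varphi_{i_\infty}$, we obtain

$$
\langle\kappa_{\lambda,t_0},\varphi_i\rangle
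\le C\langle S_\sigma\kappa_{\lambda,t_0},\varphi_{i_\infty}\rangle
\le C\langle S_N\kappa_{\lambda,t_1},\varphi_{i_\infty}\rangle
\le C\langle\kappa_{\lambda,t_1},\varphi_0\rangle\le C .
$$

Consequently

$$
\int_I\varphi_i\le CL\qquad\text{for } i\le j \text{ and } |I|=L:=\delta^{-2/3}.
\tag{4.4}
$$

*Step 3: conservation up to a vanishing error.* Now take $\lambda=\delta^{5/6}$ and $\psi=\kappa_{\lambda,t_0}$. We have $S_{n(i)}\psi\le\lambda$, and $\langle S_{n(i)}\psi,\varphi_i\rangle\ge c$ by (4.3). In view of (4.4), Theorem 3.4 applies to each HV $i\le j$ and the weight $S_{n(i)-1}\psi$, with $q=C\lambda L=C\delta^{1/6}$. By Hölder's inequality, the errors (3.2) add up to at most

$$
C\big(\delta^{1/8}+N^{1/4}\lambda^{3/4}+N\lambda^3\big)\le C\delta^{1/8}.
$$

Moreover $\log\langle\psi,\varphi_0\rangle=\theta Y(\delta t_0)+O(\delta/\lambda)$. Together with (4.2), this shows that for every $t_0$ the number

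$$
Y(\delta t_0)-\theta^{-1}\log\langle S_{N'}\kappa_{\lambda,t_0},\varphi_j\rangle
$$

lies within $C\delta^{1/8}$ of $[Mr_-,Mr_+]$.

Define $f(x)=(\kappa_{\lambda,0}*\varphi_j)(x/\delta+\tau N')$. Then $f\in\mathcal F$, because $y_j$ is bounded. A change of variables gives

$$
\langle S_{N'}\kappa_{\lambda,t_0},\varphi_j\rangle=(g_{N'\delta^2}*f)(\delta t_0).
$$

Hence $W(s')\le W(N'\delta^2)\le M\Delta+C\delta^{1/8}$. Letting $\delta\to0$ contradicts Lemma 4.2(c). ∎

## 5 Realization Below the Threshold

Throughout this section, $s<s_*(M\Delta)$, $N=\lfloor s/\delta^2\rfloor$ and $I_{\rm a}=\{1,\dots,M\}$. We write $z_k=y_{M+k}$ for $0\le k\le N$, so $z_0$ belongs to the last AV. We first build an approximate solution on $\mathbb R$. We then correct it to an exact solution, using the freedom in $z_0$ to cancel the unstable modes.

### 5.1 An approximate solution

By Lemma 4.2(c) and (d), there is a smooth $f\in\mathcal F$ with compactly supported derivative for which

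$$
Z_0(\sigma,x)=\theta^{-1}\log(g_{s-\sigma}*f)(x),\qquad 0\le\sigma\le s,
$$

satisfies $\operatorname{osc}(Y-Z_0(0,\cdot))<M\Delta$. After multiplying $f$ by a constant,

$$
Y-Z_0(0,\cdot)\ \text{ takes values in a compact subset of }(Mr_-,Mr_+).
\tag{5.1}
$$

The function $Z_0$ is bounded and solves $Z_\sigma+\nu Z_{xx}+\gamma Z_x^2=0$. Let $\mathcal X$ be the space of smooth functions on $[0,s]\times\mathbb R$ that decay, with all derivatives, faster than any power of $|x|$, uniformly in $\sigma$. The first derivatives of $Z_0$ belong to $\mathcal X$.

**Lemma 5.1 (Long-wave expansion).** There are $Z_1,Z_2,Z_3\in\mathcal X$ such that the functions

$$
z_k^{\rm a}(t)=Z\big(\delta^2k,\delta(t-k\tau)\big),\qquad Z=Z_0+\delta Z_1+\delta^2Z_2+\delta^3Z_3,
$$

satisfy (2.2) up to residuals $\mathcal E_k$ with $\big(\sum_{k=1}^N\|\mathcal E_k\|_{H^3(\mathbb R)}^2\big)^{1/2}\le C\delta^{9/2}$.

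*Proof.* With $\sigma=\delta^2k$ and $x=\delta(t-k\tau)$, we have

$$
r_k^{\rm a}:=z^{\rm a}_{k-1}-z^{\rm a}_k=Z(\sigma-\delta^2,x+\delta\tau)-Z(\sigma,x)
=\delta\tau Z_x+\delta^2\Big(\frac{\tau^2}2Z_{xx}-Z_\sigma\Big)+\cdots .
$$

Let $\mathcal E_k$ be the left side of (2.2) minus the right side. Taylor expansion, (2.1) and (2.4) give

$$
\mathcal E_k=\frac\alpha\tau\,\delta^2\big(Z_\sigma+\nu Z_{xx}+\gamma Z_x^2\big)+\sum_{n=3}^5\delta^n\Pi_n[Z]+O(\delta^6).
$$

Each $\Pi_n$ is a polynomial without constant term in derivatives of $Z$ of order at least one. After inserting the expansion of $Z$, the coefficient of $\delta^2$ vanishes. For $j=1,2,3$, the coefficient of $\delta^{2+j}$ vanishes if

$$
\big(\partial_\sigma+\nu\partial_x^2+2\gamma(\partial_xZ_0)\partial_x\big)Z_j=F_j,
$$

where $F_j\in\mathcal X$ depends only on $Z_0,\dots,Z_{j-1}$. This is equivalent to

$$
(\partial_\sigma+\nu\partial_x^2)(e^{\theta Z_0}Z_j)=e^{\theta Z_0}F_j .
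$$

Duhamel's formula with $Z_j(s,\cdot)=0$ gives a solution in $\mathcal X$.

The remaining residual and its first three time derivatives are $O(\delta^6(1+|x|)^{-1})$. Thus $\|\mathcal E_k\|_{H^3}\le C\delta^{11/2}$, and there are $N\le s\delta^{-2}$ terms. ∎

### 5.2 The linearized system

Let $D=-\mathrm i\partial_t$. In operator identities, $O(\cdot)$ refers to the operator norm on $H^3(\mathbb R)$. For finite sequences of functions we write $\|\xi\|^2=\sum_k\|\xi_k\|_{H^3}^2$. Define

$$
Q(\omega)=\frac\alpha\tau+\mathrm i(\alpha+b)\omega-\omega^2,\qquad G(\omega)=\frac{\alpha/\tau+\mathrm ib\omega}{Q(\omega)} .
\tag{5.2}
$$

The function $G$ is the transfer function of one HV. It has no real zeros or poles. With $\omega_0=\alpha\sqrt{2\nu}/\tau$, direct computation gives

$$
|G(\omega)|^2-1=\frac{\omega^2(\omega_0^2-\omega^2)}{|Q(\omega)|^2},\qquad
G(\omega)=1-\mathrm i\tau\omega+\Big(\nu-\frac{\tau^2}2\Big)\omega^2+O(\omega^3).
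\tag{5.3}
$$

We need one commutator formula. Suppose that $P(D)$ is a constant plus convolution with a kernel whose product with $1+t^2$ is integrable. Suppose also that $\|\Phi^{(j)}\|_\infty\le C\delta^j$ for $0\le j\le5$. Taylor expansion of $\Phi$ under the convolution integral gives

$$
P(D)\,\Phi=\Phi\,P(D)-\mathrm i\,\Phi'P'(D)+O(\delta^2).
\tag{5.4}
$$

The nonlinear parts of (2.2) are

$$
U_2(r)=U(r)-\frac r\tau,\qquad B_2(r)=\frac\beta{\bar h}-\frac\beta{\bar h+r}-br .
$$

Put $\mathcal N(r)=Q(D)^{-1}[\alpha U_2(r)+\partial_tB_2(r)]$. For small $\xi_0,\dots,\xi_N\in H^3$, the functions $z_k=z_k^{\rm a}+\xi_k$ solve (2.2) exactly when

$$
\xi_k-G(D)\xi_{k-1}=\mathcal N(r^{\rm a}_k+\xi_{k-1}-\xi_k)-\mathcal N(r_k^{\rm a})-Q(D)^{-1}\mathcal E_k,\qquad1\le k\le N .
$$

Let $a_k(t)=\partial_xZ_0(\delta^2k,\delta(t-k\tau))$. Since $r_k^{\rm a}=\delta\tau a_k+O(\delta^2)$, formula (5.4) shows that the derivative of $\mathcal N$ at $r_k^{\rm a}$ is

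$$
\mathcal N_k'=\delta a_kH(D)+O(\delta^2),\qquad H(\omega)=\tau\,\frac{\alpha V''(\bar h)+\mathrm i\omega B_2''(0)}{Q(\omega)} .
$$

Move $\mathcal N_k'\xi_k$ to the left and apply $(1+\mathcal N_k')^{-1}$. The system takes the form

$$
(\mathcal L\xi)_k:=\xi_k-\mathcal A_k\xi_{k-1}=\mathcal B_k(\xi),
\tag{5.5}
$$

where

$$
\mathcal A_k=(1+\mathcal N_k')^{-1}(G(D)+\mathcal N_k')=G(D)+\delta a_km(D)+O(\delta^2),\qquad m=H\,(1-G).
$$

The term $\mathcal B$ consists of the residual and the quadratic Taylor remainder of $\mathcal N$. Since $H^3$ is an algebra, for small $\xi,\tilde\xi$ we have

$$
\|\mathcal B(0)\|\le C\delta^{9/2},\qquad\|\mathcal B(\xi)-\mathcal B(\tilde\xi)\|\le C\big(\|\xi\|+\|\tilde\xi\|\big)\|\xi-\tilde\xi\| .
\tag{5.6}
$$

The term $\delta a_km(D)$ is too large to treat as a perturbation over $N\sim\delta^{-2}$ vehicles. We remove it at the three frequencies where $|G|=1$ by gauge transformations, in the spirit of [11]. The $O(\delta^2)$ terms are then absorbed by a convex weight of Carleman type, as in [2].

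**Lemma 5.2 (A right inverse of polynomial size).** For small $\delta$, the operator $\mathcal L:(H^3)^{N+1}\to(H^3)^N$ has a real linear right inverse of norm at most $C\delta^{-2}$.

*Proof.* Let $1\le\Lambda\le N$, with $\Lambda$ to be fixed below. In this proof we use complex-valued functions and the norm

$$
\|\xi\|_\Lambda^2=\sum_ke^{-2\Lambda k^2/N^2}\|\xi_k\|_{H^3}^2 .
$$

Adjacent weights differ by a bounded factor. Constants depend on $\Lambda$ only when written $C_\Lambda$.

*Step 1: constant coefficients.* Fix $\omega$ and put $g=G(\omega)$. Let $k_0$ be the smallest minimizer on $\{0,\dots,N\}$ of

$$
\Psi(k)=\Lambda k^2/N^2-k\log|g| .
$$

The scalar recursion $\zeta_k-g\zeta_{k-1}=f_k$ has the solution with $\zeta_{k_0}=0$ given by

$$
\zeta_k=\sum_{k_0<j\le k}g^{k-j}f_j\quad(k>k_0),\qquad\zeta_k=-\sum_{k<j\le k_0}g^{k-j}f_j\quad(k<k_0).
$$

In the weighted norm its kernel has modulus $e^{\Psi(j)-\Psi(k)}$, with $j$ between $k_0$ and $k$. The increments of $\Psi$ away from $k_0$ are nonnegative and increase by $2\Lambda/N^2$ at each step. Hence $\Psi(k)-\Psi(j)\ge\Lambda n(n-1)/N^2$ with $n=|k-j|$. By Schur's test, the solution operator has norm at most $CN/\sqrt\Lambda$.

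If $|\log|g||\ge4\Lambda/N$, each of these increments is at least $|\log|g||/2$. The norm is then at most $C/|1-|g||$. Otherwise $|1-|g||\le C\Lambda/N$. In both cases, $|1-|g||$ times the norm is at most $C_\Lambda$.

Applying this construction at every frequency gives an operator $\mathcal G$ that commutes with Fourier multipliers and satisfies

$$
(\mathcal Gf)_k-G(D)(\mathcal Gf)_{k-1}=f_k,\qquad
\|\mathcal G\|_\Lambda\le\frac{CN}{\sqrt\Lambda},\qquad
\big\|(1-|G|)(D)\,\mathcal G\big\|_\Lambda\le C_\Lambda .
\tag{5.7}
$$

*Step 2: gauge transformations.* For $\mu\in\mathbb C$ let $\Phi_k(t)=\exp\big(\mu Z_0(\delta^2k,\delta(t-k\tau))\big)$. Then

$$
\Phi_{k-1}=\Phi_k(1+\delta\tau\mu a_k)+O(\delta^2),\qquad \Phi_{k-1}'=\delta\mu a_k\Phi_k+O(\delta^2).
$$

With $\Gamma=\tau G-\mathrm iG'$, formula (5.4) gives

$$
\mathcal A_k\Phi_{k-1}=\Phi_k\big[G(D)+\delta a_k\,(m+\mu\Gamma)(D)\big]+O(\delta^2).
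\tag{5.8}
$$

By (5.3) and $H(0)=\tau^2V''(\bar h)$,

$$
m(\omega)=-2\mathrm i\gamma\omega+O(\omega^2),\qquad\Gamma(\omega)=-2\mathrm i\nu\omega+O(\omega^2).
$$

So for $\mu_0=-\theta$, the function $m+\mu_0\Gamma$ vanishes to second order at $0$. At $\pm\omega_0$ we have $\operatorname{Im}(\Gamma/G)=-(\log|G|)'\ne0$. We can therefore choose $\mu_\pm$ so that $m+\mu_\pm\Gamma$ vanishes at $\pm\omega_0$.

Take $\chi_\pm\in C_c^\infty(\mathbb R)$ equal to $1$ near $\pm\omega_0$ and equal to $0$ near $0$ and $\mp\omega_0$. Put $\chi_0=1-\chi_+-\chi_-$. By (5.3), the function $1-|G|$ has a double zero at $0$, simple zeros at $\pm\omega_0$, and no other zeros. It tends to $1$ at infinity. Hence

$$
|\chi_j\,(m+\mu_j\Gamma)|\le C\,\big|1-|G|\big|,\qquad j\in\{0,+,-\}.
\tag{5.9}
$$

*Step 3: inversion.* Let $\Phi^j$ be the sequence $\Phi$ for $\mu=\mu_j$, and define

$$
\mathcal Rf=\sum_{j\in\{0,+,-\}}\Phi^j\,\mathcal G\,\chi_j(D)\big(f/\Phi^j\big).
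$$

By (5.7), (5.8) and (5.9),

$$
\Big\|\mathcal L\mathcal Rf-\sum_j\Phi^j\chi_j(D)(f/\Phi^j)\Big\|_\Lambda\le\Big(C_\Lambda\delta+\frac{C\delta^2N}{\sqrt\Lambda}\Big)\|f\|_\Lambda .
$$

By (5.4), the sum on the left differs from $f$ by at most $C\delta\|f\|_\Lambda$. Since $\delta^2N\le s$, we can fix $\Lambda$ large and then take $\delta$ small so that $\|\mathcal L\mathcal R-1\|_\Lambda\le1/2$.

Now $\mathcal R(\mathcal L\mathcal R)^{-1}$ is a right inverse of norm $O(N)$. For this fixed $\Lambda$, the weighted and unweighted norms are equivalent uniformly in $N$. Since $\mathcal L$ is real, we may take real parts. ∎

### 5.3 The controls

**Theorem 5.3 (Vanishing cost below the threshold).** Under Assumptions 2.1 and 2.2, let $0<s<s_*(M\Delta)$ and $N=\lfloor s/\delta^2\rfloor$. There is $C$ such that, for all small $\delta$,

$$
\limsup_{T\to\infty}J_T^*\big(\delta,N,\{1,\dots,M\}\big)\le C\delta .
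$$

The bound is achieved by controls with $\|u_i\|_\infty\le C\delta^2$.

*Proof. Step 1: an exact solution on $\mathbb R$.* Let $\mathcal L^{-1}$ denote the right inverse from Lemma 5.2. By (5.6), the map $\xi\mapsto\mathcal L^{-1}\mathcal B(\xi)$ sends a ball of radius $C\delta^{5/2}$ into itself, with Lipschitz constant $O(\delta^{1/2})$. Its fixed point solves (5.5). Thus $z_k=z_k^{\rm a}+\xi_k$ solves (2.2) on $\mathbb R$, and

$$
\sum_{k=0}^N\|z_k''\|_{L^2}^2\le CN\delta^3+C\delta^5\le C\delta .
$$

Define the AV displacements by

$$
y_i=\Big(1-\frac iM\Big)y_0+\frac iM\,z_0,\qquad1\le i\le M .
\tag{5.10}
$$

Then $r_i=(y_0-z_0)/M$. Since $z_0(t)=Z_0(0,\delta t)+O(\delta)$, condition (5.1) gives (2.3). The AV speeds are $\bar v+O(\delta)>0$. Their accelerations are $O(\delta^2)$, and their total cost is $O(\delta^3)$.

*Step 2: the initial condition.* Fix $\delta$; constants in this step may depend on it. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-3/4]$ and equal to $1$ on $[-1/2,\infty)$. In (5.10), replace $z_0$ by $z_0^T=\chi(t/T)z_0$.

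The AVs now have the prescribed initial state. Because $y_0=0$ for $t\le-T/2$, each $r_i$ is multiplied by $\chi(t/T)$. This preserves (2.3), since $0\in[r_-,r_+]$. The function $z_0$ is bounded and $z_0'\in H^2$, so $(z_0^T-z_0)'\to0$ in $H^2$ as $T\to\infty$. The bounds on the AV speeds, controls and cost therefore persist for large $T$.

The HV state $X=(z_{k-1}-z_k,\,z_k')_{k=1}^N$ satisfies a smooth system $X'=\mathbf F(X,z_0')$. The Jacobian $\partial_X\mathbf F(0,0)$ is block triangular. Each diagonal block has characteristic polynomial $\zeta^2+(\alpha+b)\zeta+\alpha/\tau$, so the matrix is Hurwitz. The solution $X$ of Step 1 and its input tend to $0$ as $|t|\to\infty$. Hence the linearization along it has a propagator bounded by $Ce^{-c(t-t')}$ for all $t\ge t'$.

Let $X^T$ be the solution with input $(z_0^T)'$ and $X^T(-T)=0$. The difference $X^T-X$ solves the linearized equation with an error bounded by

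$$
C\big(|X^T-X|^2+|(z_0^T-z_0)'|\big),
$$

as long as it stays small. Its initial value tends to $0$. Variation of constants and a continuity argument give $X^T-X\to0$ in $L^\infty(-T,\infty)$, and then in $L^2(-T,\infty)$. By the equation, the derivatives also converge in $L^2$. The HV cost thus converges to that of Step 1. ∎

## 6 Consequences for Mixed-Autonomy Platoons

For a budget $K>0$, let $N_K(\delta)$ be the supremum of all $N$ for which some placement of at most $M$ AVs has $\limsup_{T\to\infty}J_T^*\le K$.

**Corollary 6.1 (Reach of $M$ autonomous vehicles).** Under Assumptions 2.1 and 2.2, for every $K>0$,

$$
\lim_{\delta\to0}\delta^2N_K(\delta)=s_*(M\Delta).
$$

The limit is at least the positive root of $|\gamma|L_Y^2s+4L_Y\sqrt{\nu s/\pi}=M\Delta$. If $M\Delta<A$, it is at most $2A\ell^2/\big(|\gamma|(A-M\Delta)^2\big)$.

*Proof.* Theorem 5.3 gives the lower limit. Deleting vehicles from the tail preserves admissibility and does not increase the cost, so Theorem 4.3 gives the upper limit. The explicit bounds follow from Lemma 4.2(b). ∎

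In particular, no placement has a larger limiting reach than the one with all AVs at the front. Equal spacing can be much worse.

**Corollary 6.2 (Equally spaced autonomous vehicles).** Under Assumptions 2.1 and 2.2, suppose that $\Delta<A\le M\Delta$, and let $N=\lfloor s/\delta^2\rfloor$. With all AVs at the front, the long-horizon cost is $O(\delta)$ for every $s$. If instead the first $\lfloor N/M\rfloor$ HVs are preceded by only one AV, it tends to infinity for every $s$ larger than the finite number $Ms_*(\Delta)$.

*Proof.* By Lemma 4.2(c), $s_*(M\Delta)=\infty$ and $s_*(\Delta)<\infty$. Apply Theorem 5.3 to the first placement. For the second, apply Theorem 4.3, with one AV and parameter $s/M$, to the front part of the platoon. ∎

**Remark 6.3 (The linearized model has no threshold).** Replace (2.2) by its linearization $z_k=G(D)z_{k-1}$. Convolve $Y$ with a band-limited Schwartz approximate identity and add a constant. This gives a function $Z$ with spectrum in some interval $[-\Omega,\Omega]$ and with $Mr_-<Y-Z<Mr_+$.

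Take $z_0(t)=Z(\delta t)$. By (5.3), $|G|^k\le e^{C\Omega^2s}$ on the spectrum of $z_0$ for all $k\le s/\delta^2$. With (5.10) and Step 2 of the proof of Theorem 5.3, the long-horizon cost is $O(\delta)$ for every $s$ and every $\Delta>0$. An analysis of the linearized platoon therefore cannot detect the limit in Corollary 6.1.

### 6.1 Conclusion

For a fixed number of AVs and a small, slow disturbance of a string-unstable equilibrium with $V''(\bar h)\neq0$, we have determined how long a platoon the optimal control of [1] can handle. To leading order, the answer depends on the AVs only through their total corridor width $M\Delta$. Although the control problem is nonconvex, its threshold is given by the linear feasibility problem (4.1).

The results are asymptotic, and the horizon tends to infinity before the disturbance tends to zero. We give no rate for the divergence in Theorem 4.3 and do not treat $s=s_*$. The controls of Theorem 5.3 use long preview and exact knowledge of the drivers, and we make no claim that they are robust. Theorem 4.3 holds for every admissible trajectory, so it also limits feedback, predictive and learned controllers that respect the same headway corridor.
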